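# Exponentially Accurate Inference for Regular Log-Linear Structured Models with Entrywise Small Convex Quadratic Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a log-linear structured model requires its partition function and marginals, which are usually available only for local features. This paper studies models that add a global penalty $\frac12y^TAy$ to a tractable base model with $N$ parts. The matrix $A$ is positive semidefinite, with entries at most $a$ in magnitude and no further restriction on its rank or norm. The base model must satisfy a regularity condition, which we verify for undirected spanning trees, determinantal models, and chains with bounded transition scores. For every fixed $a$ below a constant determined by that condition, we give a deterministic polynomial-time algorithm that computes the log-partition function with error $Ne^{-\Omega(1/a)}$, and the marginals with mean squared error $e^{-\Omega(1/a)}$. The algorithm minimizes one convex function, a corrected form of the primal objective behind exponentiated gradient training. Without the correction, the error can be of order $Na$. We also prove that error $Ne^{-c/a}$ is NP-hard for an absolute constant $c$, so the dependence on $a$ is optimal up to the constant in the exponent.

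## 1. Introduction

In structured prediction, a label such as a tag sequence or a tree is assembled from parts. A log-linear model gives each part a score and weights each label by the exponential of its total score (Lafferty et al., 2001). Globerson et al. (2007) showed how to train such models by exponentiated gradient (EG) updates on a convex dual, provided that the marginals of the parts can be computed. This proviso largely decides which models can be used. It holds for chains and trees with local features, and generally fails when distant parts interact.

Many useful interactions have the same form. A collection of counts is summed over the whole label, and its squared distance from a target is penalized. The counts might be tag frequencies in overlapping regions of a document, or vertex degrees and cut sizes in a tree. Writing $y$ for the indicator vector of the parts, the penalty is $\frac12y^TAy$ plus affine terms, with $A$ positive semidefinite. Even when $a=|A|_\infty=\max_{r,r'}|A_{r,r'}|$ is small, the penalty need not be a small perturbation. The graphical model can be complete, and the norm of $A$ can be as large as $aN$.

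The primal and dual problems of Globerson et al. have a second use here: their optimal value approximates the log-partition function of the penalized model. However, the error can be of order $a$ per part.

The present paper shows that the primal problem can be corrected so that the error becomes exponentially small in $1/a$ and the problem stays convex. We assume that the base model is *regular*, meaning that its partition function stays nonzero, and its covariance stays stable, under small complex changes in the scores. For $K$ up to a small constant multiple of $1/a$, $K$ rounds of correction give error $3^{-K}$ per part, uniformly in the scores. The cost is $(N+K)^{O(K)}$ when inference in the base model is tractable. The approximation is also convex in the scores, so it can be used for maximum likelihood training with $A$ held fixed.

We verify regularity for undirected spanning trees, determinantal models, and chains with bounded transition scores. Directed and projective dependency trees are not covered.

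The proof has three steps. Grothendieck's inequality bounds each correction without any dependence on dimension. An analytic continuation shows that the corrected values almost obey the rule that a partition function is the sum of its two conditional versions. Positivity of the weights then keeps these small errors from being amplified.

Finally, we show that the exponential rate is the best possible in polynomial time unless P = NP, even when the base model consists of independent binary labels. The results are theoretical, and no attempt is made to optimize constants.

## 2. Primal and Dual Problems for Models with Global Penalties

Let $R$ be a set of $N\ge2$ parts. A *base model* is a nonempty set of labels $\mathcal Y\subseteq\{0,1\}^R$ with weights $\nu(y)>0$. Its log-partition function is
$$\Lambda(z)=\log\sum_{y\in\mathcal Y}\nu(y)e^{z\cdot y}.$$
Each part has a global feature vector $\psi_r\in\mathbb R^d$. Let $\Psi$ be the matrix with rows $\psi_r$, and put $A=\Psi\Psi^T$. Then $a=|A|_\infty=\max_r|\psi_r|^2$, where $|\cdot|$ is the Euclidean norm. We may assume $a>0$ and $d\le N$.

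Given scores $\theta\in\mathbb R^R$, the model of interest is
$$p(y;\theta)=\frac{1}{Z(\theta)}\,\nu(y)\exp\Big(\theta\cdot y-\tfrac12y^TAy\Big).$$
We wish to compute $\log Z(\theta)$ and its gradient $\mu(\theta)$, the vector of marginals.

For a distribution $\alpha$ on $\mathcal Y$, write $w(\alpha)=\sum_y\alpha_y\Psi^Ty$. Define
$$P(w)=\tfrac12|w|^2+\Lambda(\theta-\Psi w),$$
$$Q(\alpha)=\sum_y\alpha_y\Big(\log\frac{\alpha_y}{\nu(y)}-\theta\cdot y\Big)+\tfrac12|w(\alpha)|^2 .$$
Convex duality gives $\min P=-\min Q$ (Lebanon & Lafferty, 2001). For independent labels and $\theta=0$, these reduce to the problems P-LL and D-LL of Globerson et al. (2007), with the same matrix $A$ once the regularization constant is absorbed into $\Psi$.

The Gibbs variational formula for $\log Z$ differs from $-\min Q$ in one place: it has the expectation of $|\Psi^Ty|^2$ instead of $|w(\alpha)|^2$. The resulting error can be of order $Na$. For example, take $N/2$ independent binary labels, $\theta=0$, and $\psi_{i,\pm}=\pm\sqrt a\,e_i$. Then $\min P-\log Z=Na/4$.

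## 3. Corrected Exponentiated Gradient Algorithms

For a function $F$ of the scores and $t\in[0,1]$, define
$$T_t[F]=\operatorname{tr}\big(B(I+tB)^{-1}\big),\qquad B=\Psi^TF''\Psi,$$
where $F''$ is the Hessian. Given a parameter $s$, define a sequence of functions by
$$F_0(t,z)=F(z),\qquad F_{k+1}(t,z)=F(z)+\frac s2\int_0^tT_\tau[F_k(\tau,\cdot)](z)\,d\tau. \tag{1}$$
The algorithm uses $F=\Lambda$ and $s=-1$. Other choices appear only in the analysis. Set $\Phi(z)=F_K(1,z)$ and
$$P_K(w)=\tfrac12|w|^2+\Phi(\theta-\Psi w),\qquad W_K(\theta)=\min_wP_K(w).$$
Thus $P_0=P$, and $P_1$ subtracts the familiar term $\frac12\log\det(I+\Psi^T\Lambda''\Psi)$.

To motivate Eq. 1, replace $A$ by $tA$. The partition function then solves a backward heat equation in $t$, and Eq. 1 is Picard iteration for that equation after a Legendre transform. We do not claim that the iteration converges. It will be stopped after about $1/a$ rounds.

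Figure 1 gives the algorithm, which is gradient descent on $P_K$. For $K=0$ it is exactly batch EG on $Q$, with iterates $\alpha^j_y\propto\nu(y)e^{(\theta-\Psi w^j)\cdot y}$.

> **Inputs:** Base model, scores $\theta$, features $\Psi$, order $K$, learning rate $\eta>0$.
>
> **Initialization:** $w^1=0$.
>
> **Algorithm:** For $j=1,\dots,J$:
> - Use Eq. 1 to calculate the corrected marginals $\mu^j=\Phi'(\theta-\Psi w^j)$.
> - Set $w^{j+1}=(1-\eta)w^j+\eta\Psi^T\mu^j$.
>
> **Output:** $P_K(w^J)$ and $\mu^J$.

*Figure 1.* The corrected EG algorithm for estimating $\log Z(\theta)$ and $\mu(\theta)$.

## 4. Approximation Results

### 4.1. Regular Base Models

Fix a real point $z_0$, and let $\mathcal B(\rho)=\{z\in\mathbb C^R:\|z-z_0\|_\infty<\rho\}$. For $u\in\mathbb C^R$, let $\|u\|_0^2=\mathbb E|u\cdot y-\mathbb E\,u\cdot y|^2$ under the base model with scores $z_0$. Dot products and the forms $F''[u,v]$ are bilinear. The notation $O(\cdot)$ hides absolute constants unless stated otherwise.

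A *restriction* of the base model keeps the labels that agree with a fixed assignment to some parts, provided at least one label remains. The model counts as a restriction of itself.

**Definition.** A base model is *$\delta$-regular*, for $0<\delta\le1$, if the following hold for every restriction, every real $z_0$, and every $z\in\mathcal B(\delta)$:

- **(R1)** The base partition function is nonzero at $z$.
- **(R2)** $|(\Lambda''(z)-\Lambda''(z_0))[u,v]|\le\frac1{10}\|u\|_0\|v\|_0$ for all $u,v$.

This condition does not involve $A$. Section 5 gives examples.

We use two classical tools. The first is Cauchy's estimate. If $f$ is holomorphic and $|f|\le m$ on $\mathcal B(\rho+\sigma)$, then on $\mathcal B(\rho)$
$$|f'[p]|\le\frac m\sigma,\qquad |f''[p,p']|\le\frac{4m}{\sigma^2}\qquad\text{for }\|p\|_\infty,\|p'\|_\infty\le1. \tag{2}$$

The second is the complex Grothendieck inequality, whose constant is below $2$ (Haagerup, 1987). Suppose $|p^TMp'|\le m$ whenever $\|p\|_\infty,\|p'\|_\infty\le1$. Then $|\sum_{r,r'}M_{r,r'}\,x_r\cdot x'_{r'}|\le2m$ for all complex vectors $x_r,x'_{r'}$ of length at most one. In particular, for any $d\times d$ matrix $X$,
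$$|\operatorname{tr}(X\Psi^TM\Psi)|\le2am\|X\|_{\rm op}. \tag{3}$$

For a part $r$ that is not constant on $\mathcal Y$, let $\Lambda^0$ and $\Lambda^1$ be the log-partition functions of the restrictions $y_r=0$ and $y_r=1$. Put $g^b=\Lambda^b-\Lambda$, so that $e^{g^0}+e^{g^1}=1$.

**Lemma 1** *Suppose (R1) holds for all restrictions. Then $|g^b(z)-g^b(z_0)|\le1$ on $\mathcal B(\delta/50)$. Moreover, on $\mathcal B(\delta/100)$, every part $r$ satisfies*
$$\sum_{r'}|\partial_r\partial_{r'}\Lambda(z)|\le\frac{300}{\delta}\,\partial_r\Lambda(z_0). \tag{4}$$

**Proof:** The function $\ell=\Lambda^1-\Lambda^0$ is holomorphic on $\{\|\operatorname{Im}z\|_\infty<\delta\}$ and real at real points. By (R1), $e^\ell\ne-1$. Adding a real number to $z_r$ adds the same number to $\ell$, so $e^\ell$ is never negative. Hence $|\operatorname{Im}\ell|<\pi$.

The Borel–Carathéodory inequality on complex lines through $z_0$ gives $|\ell(z)-\ell(z_0)|\le2\pi/49$ on $\mathcal B(\delta/50)$. The first claim follows from $g^0=-\log(1+e^\ell)$ and $g^1=\ell+g^0$. For Eq. 4, apply Eq. 2 to $\partial_r\Lambda=e^{g^1}$ and maximize over $p$. If $r$ is constant on $\mathcal Y$, the left side is zero. □

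### 4.2. Stability of the Corrections

Let $B_0=\Psi^T\Lambda''(z_0)\Psi$. Fix any seminorm $\|\cdot\|$ on $\mathbb C^R$ such that
$$\|\Psi x\|^2\le x^*(I+B_0)x\qquad\text{for all }x\in\mathbb C^d. \tag{5}$$
Both $\|u\|_0$ and $(\|u\|_0^2+\|u\|_\infty^2/a)^{1/2}$ qualify. Call a holomorphic function $F$ *$\epsilon$-close* on a set if, throughout that set,
$$|(F''(z)-\Lambda''(z_0))[u,v]|\le\epsilon\|u\|\|v\|\qquad\text{for all }u,v.$$

The next lemma is the main estimate. The correction $T_t[F]$ can be of order $Na$, but its curvature is small relative to that of the base model.

**Lemma 2** *If $F$ is $\frac12$-close on $\mathcal B(\rho+\sigma)$ and $t\in[0,1]$, then $G=(I+tB)^{-1}$ exists there, with $\|G\|_{\rm op}\le2$. On $\mathcal B(\rho)$,*
$$|T_t[F]''[u,v]|\le\frac{24a}{\sigma^2}\|u\|\|v\|.$$

**Proof:** Put $H=I+tB_0$. By Eq. 5, $t\|\Psi x\|^2\le x^*Hx$. Therefore $H^{-1/2}(I+tB)H^{-1/2}$ is within $\frac12$ of $I$ in operator norm. This gives $\|H^{1/2}GH^{1/2}\|_{\rm op}\le2$, and hence $\|G\|_{\rm op}\le2$.

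Let subscripts denote directional derivatives. Differentiation gives $\partial_uT_t[F]=\operatorname{tr}(G^2B_u)$, and then $\partial_u\partial_vT_t[F]=\operatorname{tr}(G^2\Psi^TM\Psi)$, where
$$M=F''_{uv}-tF''_u\Psi G\Psi^TF''_v-tF''_v\Psi G\Psi^TF''_u .$$
Take $\|p\|_\infty,\|p'\|_\infty\le1$. Derivatives commute, so Eq. 2 applied to $F''-\Lambda''(z_0)$ gives
$$|p^TF''_{uv}p'|=|\partial_p\partial_{p'}F''[u,v]|\le\frac{2\|u\|\|v\|}{\sigma^2},\qquad |p^TF''_u\Psi x|\le\frac{\|u\|\|\Psi x\|}{2\sigma}.$$
By the second bound, $\sqrt t\,H^{-1/2}\Psi^TF''_up$ has length at most $\|u\|/(2\sigma)$. Each of the last two terms of $M$ therefore contributes at most $\|u\|\|v\|/(2\sigma^2)$ to $|p^TMp'|$. In total, $|p^TMp'|\le3\|u\|\|v\|/\sigma^2$. Now use Eq. 3 with $X=G^2$. □

Iterating this estimate gives the following lemma, proved in App. A.

**Lemma 3** *There is an absolute $\kappa_0>0$ with the following property. Let $Ka\le\kappa_0\rho_0^2$, let $s\in\mathbb C$ satisfy $|s|\le3$, and let $F$ be $\frac15$-close on $\mathcal B(\rho_0)$.*

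*(a) For $k\le K$ and $t\in[0,1]$, the function $F_k(t,\cdot)$ is defined and holomorphic on $\mathcal B(\rho_0/2)$, where $|(F_k-F)''[u,v]|\le\frac1{10}\|u\|\|v\|$.*

*(b) If $\tilde F$ is also $\frac15$-close and $|\tilde F-F|\le m$ on $\mathcal B(\rho_0)$, then on $\mathcal B(\rho_0/4)$*
$$\tilde F_K-F_K=\tilde F-F+O(ma/\rho_0^2).$$

### 4.3. Consistency under Conditioning

A partition function is the sum of the partition functions for $y_r=0$ and $y_r=1$. The corrected values nearly satisfy the same identity. Let $W_K^b$ denote $W_K$ for the restriction $y_r=b$.

**Lemma 4** *There is an absolute $\kappa>0$ such that, if the base model is $\delta$-regular, $K\ge1$ and $Ka\le\kappa\delta^2$, then for every nonconstant part and every $\theta$,*
$$\Big|W_K(\theta)-\log\big(e^{W^0_K(\theta)}+e^{W^1_K(\theta)}\big)\Big|\le3^{-K}.$$

The proof, in App. B, first shows that the identity holds up to $O(s^K)$ near $s=0$. Lemma 3 bounds the defect on the disc $|s|<3$, and the Schwarz lemma then makes it exponentially small at $s=-1$.

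### 4.4. Accuracy and Running Time

**Theorem 1** *There is an absolute $\kappa>0$ such that the following holds. Let the base model be $\delta$-regular, let $A$ be positive semidefinite, and let $K\ge1$ be an integer with $K|A|_\infty\le\kappa\delta^2$.*

*(a) $P_K$ is $1$-strongly convex, and $W_K$ is convex with $(400/\delta)$-Lipschitz gradient.*

*(b) For every $\theta\in\mathbb R^R$,*
$$|\log Z(\theta)-W_K(\theta)|\le N3^{-K},\qquad\frac1N|\mu(\theta)-W_K'(\theta)|^2\le\frac{1600}{\delta}\,3^{-K}.$$

*(c) Suppose $\delta$ is fixed, and the base partition function of any restriction can be evaluated in polynomial time. Then $W_K(\theta)$ and $W'_K(\theta)$ can be computed to accuracy $\epsilon$, deterministically, in $(N+K)^{O(K)}\operatorname{poly}(1/\epsilon)$ arithmetic operations.*

**Proof:** Apply Lemma 3(a) at each real point with the seminorm $\|\cdot\|_0$. This gives $0.9\Lambda''\preceq\Phi''\preceq1.1\Lambda''$. By Eq. 4, $0\preceq\Phi''\preceq LI$ with $L=400/\delta$. Hence $P_K$ is $1$-strongly convex. The function $W_K$ is a partial minimum of a jointly convex function, so it is convex. Keeping the minimizing $w$ fixed gives
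$$W_K(\theta+u)\le W_K(\theta)+W_K'(\theta)\cdot u+\tfrac L2|u|^2,$$
which completes (a).

For (b), we show by induction that the error is at most $j3^{-K}$ for any restriction with at most $j$ nonconstant parts. If $j=0$, there is one label $y$. Then $\Lambda$ is affine, all corrections vanish, and
$$W_K(\theta)=\log\nu(y)+\theta\cdot y-\tfrac12|\Psi^Ty|^2$$
is exact. Otherwise, split on a nonconstant part. By induction, both $e^{W_K^b}$ are within a factor $\exp((j-1)3^{-K})$ of their true values. These values are positive, so the same is true of their sum. Lemma 4 adds at most $3^{-K}$ to the error.

Convexity of $\log Z$ now gives, for every $u$,
$$\mu(\theta)\cdot u\le\log Z(\theta+u)-\log Z(\theta)\le W_K'(\theta)\cdot u+\tfrac L2|u|^2+2N3^{-K}.$$
Taking $u=(\mu-W_K')/L$ proves the bound on marginals. Part (c) is proved in App. C. □

For fixed $a\le\kappa\delta^2$, the choice $K=\lfloor\kappa\delta^2/a\rfloor$ gives error $Ne^{-\Omega(\delta^2/a)}$ in polynomial time. If $a$ is small enough to allow $K=\lceil\log_3(2N/\epsilon)\rceil$, we obtain $Z$ within a factor $e^{\epsilon}$ in deterministic quasi-polynomial time. Every marginal is a ratio of two partition functions, and is then obtained within a factor $e^{2\epsilon}$.

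### 4.5. A Matching Lower Bound

**Theorem 2** *There is an absolute $c>0$ such that, for every fixed $a\in(0,1]$, it is NP-hard to approximate $\log Z$ within $Ne^{-c/a}$. This holds for base models of independent binary labels, with $A$ positive semidefinite and $|A|_\infty\le a$.*

The proof is in App. D. It also shows that tractability of the base model cannot replace regularity. For chains with hard transition constraints, error $c'N$ is NP-hard for every fixed $a>0$ and every constant $c'$.

## 5. Structured Prediction with Corrected Marginals

To verify regularity, it suffices to prove (R1) on $\mathcal B(\delta')$, together with
$$|\Lambda''(z)[u,v]|\le L_0\|u\|_0\|v\|_0\qquad\text{on }\mathcal B(\delta') \tag{6}$$
for some $L_0\ge1$. The Schwarz lemma then gives (R2) with $\delta=\delta'/(20L_0)$.

**Spanning trees and determinantal models.** Let $X$ be a real $k\times N$ matrix of rank $k$. The labels are the sets of $k$ linearly independent columns, with $\nu(y)=\det(X_y)^2$. The Cauchy–Binet formula gives $\Lambda(z)=\log\det(X\operatorname{diag}(e^z)X^T)$. Spanning trees of a connected undirected graph arise when $X$ is its reduced incidence matrix. Independent labels arise when the column for part $(i,l)$ is $e_i$.

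**Lemma 5** *Every determinantal model is $\delta$-regular for an absolute constant $\delta>0$.*

**Proof:** Forbidding a part sets its column to zero. Requiring it projects all columns orthogonally to that column and adds an affine term to $\Lambda$. So it suffices to treat the unrestricted model.

Absorb $z_0$ into $X$ and change basis so that $XX^T=I$. Let $D=\operatorname{diag}(e^{z-z_0})$. On $\mathcal B(1/3)$ we have $\|D-I\|_{\rm op}\le\frac12$. Thus $XDX^T$ is invertible, which proves (R1).

Put $\Pi=X^T(XDX^T)^{-1}XD$ and $\Pi_0=X^TX$. These are projections with the same range, and $\|\Pi\|_{\rm op}\le3$. With $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$, differentiation gives
$$\Lambda''(z)[u,v]=\operatorname{tr}\big(\Pi V(I-\Pi)\,(I-\Pi)U\Pi\big).$$
In particular, $\|u\|_0$ is the Frobenius norm of $(I-\Pi_0)U\Pi_0$. The identity
$$(I-\Pi)U\Pi=(I-\Pi)\,(I-\Pi_0)U\Pi_0\,\Pi$$
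bounds the Frobenius norm of its left side by $12\|u\|_0$. Since $\Pi^T=D\Pi D^{-1}$, the transpose of $\Pi V(I-\Pi)$ is $D(I-\Pi)V\Pi D^{-1}$, whose Frobenius norm is at most $36\|v\|_0$. Cauchy–Schwarz gives Eq. 6. □

**Chains.** Here the parts are pairs $(i,l)$ of a position and a tag. A tag sequence has weight $\exp\sum_iJ_i(l_{i-1},l_i)$. The scores $\theta$ and the global features are attached to the parts $(i,l)$. The next lemma is proved in App. E.

**Lemma 6** *If all $|J_i(l,l')|\le J_{\max}$, the chain is $\delta$-regular with $\delta=e^{-O(1+J_{\max})}$, whatever its length and number of tags.*

In both families, restricted partition functions are computable in polynomial time. Both contain independent binary labels, so Theorems 1 and 2 apply to each.

**Training.** Consider $n$ examples $(x_i,y_i)$, each with at most $N$ parts. Suppose each has a base model and a fixed matrix $A_i$ satisfying the hypotheses of Theorem 1. With scores $\theta_{i,r}=v\cdot\phi(x_i,r)$, the regularized negative log-likelihood is, up to a constant,
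$$\mathcal L(v)=\sum_i\big(\log Z_i(\theta_i)-\theta_i\cdot y_i\big)+\tfrac C2|v|^2.$$
Replace each $\log Z_i$ by its approximation $W_K$. By Theorem 1, the new objective is smooth, $C$-strongly convex, and within $nN3^{-K}$ of $\mathcal L$ everywhere. Gradient descent with corrected marginals therefore converges geometrically to a point $\hat v$ with
$$\mathcal L(\hat v)\le\min\mathcal L+2nN3^{-K}.$$

## 6. Related Work

Convex penalties on *expected* global features lead to problems of the form $\min Q$. They are used in posterior regularization (Ganchev et al., 2010) and non-local inference (Vilnis et al., 2015). In the present paper the penalty applies to each label, so computing the partition function is a counting problem.

For Ising models, Jain et al. (2019) and Augeri (2021) bound the mean-field error in terms of the Frobenius norm of the interaction. Over our class, such bounds are at best polynomial in $a$ per variable.

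The closest results at high accuracy concern sampling Ising models. Eldan et al. (2022) require a small spectral width. Koehler et al. (2022) allow large negative eigenvalues, at a cost exponential in their total size. Anari et al. (2024) allow an arbitrarily strong quadratic penalty on the total magnetization. Mikulincer and Sohn (2025) allow a general rank-one penalty with entries at most $N^{-\epsilon}$, in addition to an interaction of small spectral width. Guo et al. (2026) give further spectral-gap criteria in work on vector balancing. These results yield randomized algorithms. Theorem 1 is deterministic, allows arbitrary rank and constrained label sets, and covers constant $a$, where Theorem 2 rules out a multiplicative approximation.

Zero-free regions underlie the deterministic counting method of Barvinok (2016). Here only the base model is assumed zero-free. Condition (R1) is a form of the sector stability of Alimohammadi et al. (2021), and Lemma 1 follows their argument for bounding correlations.

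The corrections themselves come from statistical physics. Eq. 1 is a finite-dimensional form of the flow equation of Wetterich (1993), and systematic corrections to mean-field theory go back at least to Plefka (1982). Rigorous remainders for high-dimensional Laplace expansions are given by Katsevich and Katsevich (2026), under growth conditions on the dimension. The shrinking domains in App. A are a standard device from Cauchy–Kovalevskaya theory (Nishida, 1977). The lower bound uses the periodic term in a discrete Gaussian sum, familiar from lattice smoothing (Micciancio & Regev, 2007).

## 7. Conclusion

For tractable regular base models and a positive semidefinite penalty with sufficiently small entries, a corrected convex primal approximates the log-partition function with error $e^{-\Omega(1/a)}$ per part. For the families in Section 5, this rate is optimal up to the constant in the exponent unless P = NP. We leave open whether the deterministic running time can be reduced to $2^{O(K)}\operatorname{poly}(N)$, and which assumptions would extend the result to directed or projective dependency trees.

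## A. Proof of Lemma 3

**(a)** For $0\le\rho<\rho_0$, let $[Y]_\rho$ be the least $m$ such that $|Y''[u,v]|\le m\|u\|\|v\|$ on $\mathcal B(\rho_0-\rho)$. If $0<\sigma\le\rho$ and $[Y]_{\rho-\sigma},[\tilde Y]_{\rho-\sigma}\le\frac1{10}$, then
$$\big[T_t[F+\tilde Y]-T_t[F+Y]\big]_\rho\le\frac{120a}{\sigma^2}[\tilde Y-Y]_{\rho-\sigma}. \tag{7}$$
Indeed, $F+Y+\lambda(\tilde Y-Y)$ is $\frac12$-close for every complex $\lambda$ within $1/(5[\tilde Y-Y]_{\rho-\sigma})$ of $[0,1]$. Eq. 7 follows from Lemma 2 and Cauchy's estimate in $\lambda$.

Let $c_1=720$. We claim that whenever $\rho^2\ge20c_1ka$, the function $F_k$ is defined on $\mathcal B(\rho_0-\rho)$ and
$$[F_k(t,\cdot)-F_{k-1}(t,\cdot)]_\rho\le(c_1kat/\rho^2)^k. \tag{8}$$
For $k=1$, use Lemma 2 with $\sigma=\rho$.

For $k\ge2$, set $\sigma=\rho/(2k)$ and $\rho'=\rho-\sigma$. Then $(k-1)/\rho'^2\le k/\rho^2$, so the claim applies at $\rho'$ to every $j<k$. In particular, $[F_j-F]_{\rho'}\le\sum_{i\ge1}20^{-i}<\frac1{10}$. By Eq. 7 and $|s|\le3$, the left side of Eq. 8 is at most
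$$\frac32\cdot120a\cdot\frac{4k^2}{\rho^2}\int_0^t(c_1ka\tau/\rho^2)^{k-1}d\tau=(c_1kat/\rho^2)^k.$$
This proves the claim. Take $\rho=\rho_0/2$ and sum over $k$ to obtain (a).

**(b)** Part (a) applies to the initial function $F+\lambda(\tilde F-F)$ for every $\lambda\in[0,1]$. Let $D_k$ be the $\lambda$-derivative of its $k$th iterate. Then $D_0=\tilde F-F$, and
$$D_{k+1}(t)=D_0+\frac s2\int_0^t\operatorname{tr}\big(G_k(\tau)^2\Psi^TD_k(\tau)''\Psi\big)\,d\tau,$$
where $\|G_k\|_{\rm op}\le2$ on $\mathcal B(\rho_0/2)$.

By Eqs. 2 and 3, the operator $D\mapsto\frac s2\operatorname{tr}(G_k^2\Psi^TD''\Psi)$ multiplies the supremum norm by at most $48a/\sigma^2$ when the radius shrinks by $\sigma$. Unrolling the recursion writes $D_K-D_0$ as a sum of $K$ terms. The $j$th applies $j$ such operators to $D_0$ and integrates over ordered times, a region of volume at most $1/j!$. Use $\sigma=\rho_0/(4j)$ in that term. On $\mathcal B(\rho_0/4)$ this gives
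$$|D_K-D_0|\le m\sum_{j=1}^K\frac{(768aj^2/\rho_0^2)^j}{j!}\le m\sum_{j=1}^K(768e\,aj/\rho_0^2)^j=O(ma/\rho_0^2)$$
when $\kappa_0$ is small. Integrate over $\lambda$. □

## B. Proof of Lemma 4

Let $\rho_0=\delta/100$ and $\|u\|^2=\|u\|_0^2+\|u\|_\infty^2/a$. By Lemma 1 and Eq. 2,
$$|(g^b)''[u,v]|\le\frac{4a}{\rho_0^2}\|u\|\|v\|\qquad\text{on }\mathcal B(\rho_0).$$
For small $\kappa$ and $|s|\le3$, both $\Lambda$ and $\Lambda-sg^b$ are therefore $\frac15$-close about every real point.

Let $F_k$ and $F_k^b$ be the iterates of Eq. 1 started from $\Lambda$ and $\Lambda-sg^b$. By Lemma 3, they are defined for $k\le K$, smooth in $t$, and holomorphic in $z$ and $s$. At $s=0$ both equal $\Lambda$. At $s=-1$, the second starts from $\Lambda^b$.

**Step 1: the identity near $s=0$.** In this step $s\in(-3,3)$ is real, and $O(s^k)$ denotes $s^k$ times a smooth function. We have
$$T_t[F]-T_t[\tilde F]=\operatorname{tr}\big(G(B-\tilde B)\tilde G\big).$$
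Induction therefore gives $F_k-F_{k-1}=O(s^k)$, and so
$$\partial_tF_K=\tfrac s2T_t[F_K]+O(s^{K+1}).$$

Let $x=x(t,\theta,s)$ solve $x=\Psi^TF_K'(t,\theta-t\Psi x)$. The difference of the two sides has Jacobian $I+tB\succeq\frac12I$, so the solution exists, is unique and is smooth. Define
$$W(t,\theta,s)=\tfrac t2|x|^2+F_K(t,\theta-t\Psi x).$$
For $t>0$, $x$ minimizes this expression. Define $W^b$ from $F_K^b$ in the same way. Thus $W(1,\theta,-1)=W_K(\theta)$ and $W^b(1,\theta,-1)=W_K^b(\theta)$.

Write $\nabla=\Psi^T\partial_\theta$ and $\Delta=\nabla\cdot\nabla$. Differentiation gives
$$\nabla W=x,\qquad\nabla^2W=B(I+tB)^{-1},\qquad\partial_tW=\partial_tF_K-\tfrac12|x|^2 .$$
Consequently $W$, and likewise $W^b$, satisfies
$$\partial_tW=\tfrac s2\Delta W-\tfrac12|\nabla W|^2+O(s^{K+1}).$$

The function $E^b=(W-W^b)/s$ is smooth and equals $g^b$ at $t=0$. Subtracting the equations for $W$ and $W^b$ gives
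$$\partial_tE^b=\tfrac s2\big(\Delta E^b+|\nabla E^b|^2\big)-\nabla W\cdot\nabla E^b+O(s^K).$$
Hence $h=e^{E^0}+e^{E^1}-1$ satisfies the linear equation
$$\partial_th=\tfrac s2\Delta h-\nabla W\cdot\nabla h+O(s^K),\qquad h|_{t=0}=0.$$

Let $h_j$ be the $j$th Taylor coefficient of $h$ in $s$. Suppose $j<K$ and all earlier coefficients vanish. Then $\partial_th_j+\nabla W|_{s=0}\cdot\nabla h_j=0$. So $h_j$ is constant along each line $\theta(t)=z+tA\Lambda'(z)$. Every point $(t,\theta)$ lies on such a line, with $z=\theta-t\Psi x(t,\theta,0)$. It follows that $h_j=0$. By induction,
$$h=O(s^K). \tag{9}$$

**Step 2: continuation to $s=-1$.** Fix $\theta$ and set $t=1$. Let $w_0$ minimize $P_K$, and take $z_0=\theta-\Psi w_0$. For complex $|s|<3$, define
$$w(s)=\Psi^TF_K'(1,z_0),\qquad\theta(s)=z_0+\Psi w(s),$$
where $F_K$ depends on $s$. Then $\theta(-1)=\theta$. This choice keeps the stationary point at $z_0$ as $s$ varies.

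Put $H=I+B_0$, $z(\xi)=z_0-\Psi H^{-1/2}\xi$ and $\omega=\rho_0/(4\sqrt a)$. For $|\xi|<\omega$ we have $z(\xi)\in\mathcal B(\rho_0/4)$. Define
$$U(\xi)=w(s)\cdot H^{-1/2}\xi+\tfrac12\xi^TH^{-1}\xi+F_K(1,z(\xi))-F_K(1,z_0),$$
$$D^b(\xi)=\frac{F_K(1,z(\xi))-F^b_K(1,z(\xi))}{s}-g^b(z_0).$$
Both are holomorphic in $(\xi,s)$. The function $U$ and its gradient vanish at $0$. By (R2), Lemma 3(a) and Eq. 5, $\|U''-I\|_{\rm op}\le\frac15$.

Adding a constant to the initial function in Eq. 1 adds it to every iterate. We may therefore apply Lemma 3(b) with $\tilde F-F=-s(g^b-g^b(z_0))$, which gives
$$D^b(\xi)=g^b(z(\xi))-g^b(z_0)+O(\omega^{-2}).$$
For small $\kappa$, $\omega$ is large, so $|D^b|\le2$ and $D^b(0)=O(\omega^{-2})$. By Cauchy's estimate, on $|\xi|\le1$ the gradient of $D^b$ is $O(\omega^{-1})$ and its Hessian is $O(\omega^{-2})$.

The map $\xi\mapsto\xi-(U-sD^b)'(\xi)$ is thus a $\frac12$-contraction of the closed unit ball. Its fixed point $\xi^b(s)$ is holomorphic in $s$ and has length $O(|s|/\omega)$. Hence
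$$\varepsilon^b(s)=D^b(\xi^b(s))-U(\xi^b(s))/s$$
is holomorphic on $|s|<3$ and is $O(\omega^{-2})$ there.

For real $s$ the fixed point is real, so it minimizes the strongly convex function $U-sD^b$. Comparing definitions gives
$$E^b(1,\theta(s),s)=g^b(z_0)+\varepsilon^b(s).$$
Therefore $h(1,\theta(s),s)$ has the holomorphic extension
$$\hat h(s)=\sum_{b=0}^1e^{g^b(z_0)}\big(e^{\varepsilon^b(s)}-1\big).$$
This is $O(a/\delta^2)$ on $|s|<3$. By Eq. 9, it vanishes to order $K$ at zero. The Schwarz lemma gives $|\hat h(-1)|\le\frac12\,3^{-K}$ when $\kappa$ is small. Finally,
$$1+\hat h(-1)=\big(e^{W_K^0(\theta)}+e^{W_K^1(\theta)}\big)e^{-W_K(\theta)}.$$
Taking logarithms completes the proof. □

## C. Proof of Theorem 1(c)

Let $S=N+K$. Constants in this section may depend on $\delta$.

Fix a real $z_0$. Let $f_k(t)$ be the Taylor polynomial of $F_k(t,z_0+\zeta)-\Lambda(z_0)$ in $\zeta$, of degree $2(K-k)+1$. Each has $S^{O(K)}$ coefficients. The polynomial $f_0$ is the truncated logarithm of the moment generating function. The required moments are probabilities that at most $2K+1$ specified parts are present, which are ratios of restricted partition functions. Eq. 1 determines $f_{k+1}$ from $f_k$ by truncated polynomial arithmetic and one integral. The polynomial $f_K(1)$ gives $\Phi(z_0)$ and $\Phi'(z_0)$.

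We approximate each integral by Riemann sums on a common grid of spacing $h$. To bound the error, give a polynomial the submultiplicative norm $\sum|\text{coefficient}|\,\gamma^{\text{degree}}$. Taking a second derivative multiplies this norm by at most $(2K+1)^2/\gamma^2$.

By (R2) and Lemma 3(a), the entries of $F_k''$ are bounded by $1$ on a box of constant radius. Take $\gamma$ to be a sufficiently small inverse power of $S$. Cauchy's estimate then makes the nonconstant part of $\tau B$ have total norm at most $\frac1{10}$. The constant part of $I+\tau B$ has an inverse of norm at most $2$.

A Neumann series now shows that the integrand is bounded by $S^{O(1)}$ and is $S^{O(1)}$-Lipschitz in $\tau$ and in its polynomial argument, within an inverse-polynomial distance of $f_k(\tau)$. In particular, $f_k$ is $S^{O(1)}$-Lipschitz in time. The errors satisfy $e_{k+1}\le S^{O(1)}(e_k+h)$. So $h=\epsilon S^{-O(K)}$ gives accuracy $\epsilon$.

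Finally, $I\preceq P_K''\preceq(1+400aN/\delta)I$, and $|P_K'(0)|\le S^{O(1)}$. With $\eta=1/(1+400aN/\delta)$, the algorithm in Fig. 1 needs $S^{O(1)}\log(2/\epsilon)$ gradients, each to accuracy $\epsilon S^{-O(1)}$. At the minimizer $w_0$, we have $W_K'(\theta)=\Phi'(\theta-\Psi w_0)$. □

## D. Proof of Theorem 2

For a 3-regular graph on $n$ vertices, let $U^*$ be the least number of edges left uncut by a bipartition. There is an absolute $\epsilon_0\in(0,1)$ such that estimating $U^*$ within $\epsilon_0n$ is NP-hard (Berman & Karpinski, 1999).

We may assume $a$ is rational, by decreasing it by at most a factor of two. Put $b=a/2$ and $q=e^{-2\pi^2/b}$. Let $m$ be the least even square with $\sqrt m\ge4/(\epsilon_0q)$, and let $\beta=m^{3/2}$. Then $m=e^{O(1/a)}$ and $\sqrt m\ge12/a$.

Give each vertex $u$ a set of $m$ bits, with mean $t_u\in[0,1]$. Also give it $m^2$ further groups of $m$ bits, and let $k_{uj}$ be the sum of group $j$ minus $m/2$. Each bit has two parts, so $N=2n(m+m^3)$. Use the penalty
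$$\mathcal E=\frac b2\sum_u\sum_{j=1}^{m^2}(k_{uj}-t_u)^2+\beta\sum_{\text{edges }uv}(t_u+t_v-1)^2 .$$
This is a convex quadratic in the bits. The diagonal entries of its Hessian are $b$ and $b+6/\sqrt m$, so $|A|_\infty\le a$. Its linear terms are absorbed into $\theta$.

Let $k+m/2$ be a sum of $m$ fair bits, and let $p_0=\Pr(k=0)$. The product formula for binomial coefficients gives
$$p_0(1-2j^2/m)\le\Pr(k=j)\le p_0\qquad(j\in\mathbb Z).$$
By Poisson summation,
$$\vartheta(t):=\sum_{j\in\mathbb Z}e^{-b(j-t)^2/2}=\sqrt{2\pi/b}\sum_{j\in\mathbb Z}q^{j^2}\cos(2\pi jt).$$
Define $f(t)=\mathbb E\,e^{-b(k-t)^2/2}/(p_0\vartheta(0))$. Up to a known factor, $Z$ equals
$$Z'=\mathbb E\Big[\prod_uf(t_u)^{m^2}\exp\Big(-\beta\sum_{uv}(t_u+t_v-1)^2\Big)\Big],$$
where the expectation is over the bits that define the $t_u$.

*Upper bound.* Put $d_u=\min(t_u,1-t_u)$. Since $\vartheta(0)\le2\sqrt{2\pi/b}$ and $1-\cos2\pi t_u\ge8d_u^2$,
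$$f(t_u)\le\vartheta(t_u)/\vartheta(0)\le e^{-8qd_u^2}.$$
Round each $t_u$ to the nearer of $0$ and $1$. An uncut edge has $(t_u+t_v-1)^2\ge1-2d_u-2d_v$. The sum over edges is therefore at least $U^*-6\sum_ud_u$, and
$$\log Z'\le-\beta U^*+n\max_x(6\beta x-8qm^2x^2)\le-\beta U^*+2nm/q.$$

*Lower bound.* The law on $\mathbb Z$ proportional to $e^{-bj^2/2}$ has moment generating function $e^{\lambda^2/(2b)}\vartheta(\lambda/b)/\vartheta(0)\le e^{\lambda^2/(2b)}$. Its variance is thus at most $1/b$. For $t\in\{0,1\}$ it follows that
$$f(t)\ge1-\frac{2(1+1/b)}m\ge e^{-8/(bm)}.$$
The vector $(t_u)$ equals a specified optimal cut with probability $2^{-mn}$. Hence
$$\log Z'\ge-\beta U^*-nm(\log2+8/b)\ge-\beta U^*-2nm/q.$$

By the choice of $m$, $-\beta^{-1}\log Z'$ is within $\epsilon_0n/2$ of $U^*$. Estimating $\log Z$ within $\epsilon_0\beta n/4$ is therefore NP-hard. This quantity is at least $\epsilon_0N/(16m^{3/2})\ge Ne^{-c/a}$, which proves the theorem. □

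For the remark following Theorem 2, discard the extra groups and use hard chain constraints to force the $m$ bits of each vertex to agree. Keep only the second term of $\mathcal E$, with $\beta=am^2/6$. Then $|A|_\infty=a$, $N=2nm$, and $\log\sum e^{-\mathcal E}$ is within $n\log2$ of $-\beta U^*$. For a sufficiently large constant $m$, an estimate with error $c'N$ determines $U^*$ within $\epsilon_0n$.

## E. Proof of Lemma 6

A restriction only reduces the tags allowed at each position, so it suffices to treat an arbitrary chain. At real scores $z_0$, the tags form a Markov chain. Its transition matrices satisfy $M_i(l,l')\ge\gamma\pi_i(l')$ for some distributions $\pi_i$, with $\gamma=e^{-2J_{\max}}$. Each $M_i$ therefore contracts complex vectors of sum zero by a factor $1-\gamma$ in $\ell_1$.

For $z\in\mathcal B(\delta_1)$, run the forward recursion. At position $i$, apply $M_i$, multiply entry $l$ by $e^{z_{i,l}-z_{0,i,l}}$, and normalize the sum to one. At the first position, start from the real marginal. Let $e_i$ be the $\ell_1$ distance between the resulting vector and the real marginal at position $i$, with $e_0=0$.

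If $e_{i-1}\le1$, the normalizer is $1+O(\delta_1)$ and $e_i\le(1-\gamma)e_{i-1}+O(\delta_1)$. Take $\delta_1$ to be a small absolute multiple of $\gamma$. Then all $e_i\le1$, and all normalizers are nonzero. Their product is the ratio of the partition functions at $z$ and $z_0$, which proves (R1).

Now apply Eq. 4 and Cauchy–Schwarz to the symmetric matrix $\Lambda''(z)$. Subtracting a constant from $u$ or $v$ at any one position leaves $\Lambda''(z)[u,v]$ unchanged. On $\mathcal B(\delta_1/100)$ we therefore have
$$|\Lambda''(z)[u,v]|\le\frac{300}{\delta_1}\Big(\sum_i\operatorname{Var}u_{i,l_i}\Big)^{1/2}\Big(\sum_i\operatorname{Var}v_{i,l_i}\Big)^{1/2},$$
where the variances are taken at $z_0$.

Given the tags at even positions, those at odd positions are independent. Each conditional law is at least $e^{-8J_{\max}}$ times the corresponding marginal. Hence
$$\|u\|_0^2\ge e^{-8J_{\max}}\sum_{i\text{ odd}}\operatorname{Var}u_{i,l_i}.$$
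The same bound holds for even positions. Together they give Eq. 6 with $L_0=e^{O(1+J_{\max})}$. □
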